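# Nonparametric Smoothness Estimation under Random Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier series estimators of Sobolev norms, inner products and distances see their data only modulo $2\pi$. For densities with unbounded support, random rescaling has been proposed as a way to recover what is lost. We determine how light the tails must be for this to work. Suppose data in $\mathbb R^D$ with tails $e^{-|x|^\beta}$ are multiplied by random scalars and then wrapped. If $\beta>D$, Sobolev quantities can be estimated at the usual rate, up to a factor $n^{o(1)}$. If $\beta<D$, no polynomial rate is possible. The order of smoothness has a different threshold, $\beta=D-1$. For example, when $D\ge4$, a density within a factor of two of the Gaussian can have no positive Sobolev smoothness although all its wrapped rescalings are infinitely differentiable. Rescaling the coordinates independently lowers both thresholds to $1$. The main tool is a sharp stability bound for periodization over a randomly dilated lattice.

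## 1 Introduction

Sobolev norms, inner products and distances of densities measure smoothness and dissimilarity. They arise in bandwidth selection, two-sample testing and learning on distributions. Singh, Du and Póczos [14] estimate them from empirical Fourier coefficients at integer frequencies. For densities of smoothness $s'$ on $[-\pi,\pi]^D$ and quantities of order $s<s'$, they obtain mean squared error $O(n^{-\rho})$, where

$$\rho:=\min\Big\{1,\ \frac{8(s'-s)}{4s'+D}\Big\}.$$

On $\mathbb R^D$, integer frequencies see only the wrapped density. Wrapping can merge distinct densities, and it can turn a rough density into a smooth one. Section 2.1 of [14] notes both problems and suggests randomly rescaling the data as a practical cure. To our knowledge, the conditions under which this cure works have not been studied.

Our **main goal** is to find these conditions. We make four contributions.

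1. For functions supported in $[-L,L]^D$, we show that wrapping at a random scale shrinks the $L^2$ norm by a factor $e^{-\Theta(L^D)}$ in the worst case (Section 4).
2. We construct an estimator with error $n^{-\rho+o(1)}$ when the tail exponent satisfies $\beta>D$. When $\beta<D$, every estimator has worst-case error at least $\exp(-C(\log n)^{\beta/D})$ (Section 5).
3. For $D\ge2$, we show that wrapping preserves the order of smoothness at almost every scale if $\mathbb E\,e^{a|X|^{D-1}}<\infty$ for all $a$. No single value of $a$ suffices (Section 6).
4. We show that independent rescaling of the coordinates replaces both $D$ and $D-1$ by $1$, and we derive consequences for two-sample testing (Sections 7 and 8).

Throughout, the law of the scale does not depend on $n$. A user who can shrink the data as $n$ grows can avoid wrapping altogether. Our question is what randomization itself achieves.

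## 2 Problem setup and notation

Write $\tilde f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. In place of the product weights of [14], we use the standard isotropic inner product

$$\langle f,g\rangle_{H^s}=(2\pi)^{-D}\int\langle\xi\rangle^{2s}\tilde f(\xi)\overline{\tilde g(\xi)}\,d\xi .$$

Let $\mathbb T^D=\mathbb R^D/2\pi\mathbb Z^D$. For $\lambda\in(0,\infty)^D$, with products and quotients of vectors taken coordinatewise, define

$$f_\lambda(y)=\frac1{\lambda_1\cdots\lambda_D}\sum_{m\in\mathbb Z^D}f\Big(\frac{y+2\pi m}{\lambda}\Big),\qquad y\in\mathbb T^D .$$

If $X\sim p$, then $p_\lambda$ is the density of $\lambda X \bmod 2\pi$. The Fourier coefficients of $f_\lambda$ are $\tilde f(\lambda z)$, so

$$\|f_\lambda\|_{H^s}^2=(2\pi)^{-D}\sum_{z\in\mathbb Z^D}\langle z\rangle^{2s}|\tilde f(\lambda z)|^2 .$$

On either domain, the *order of smoothness* is $\sigma(f)=\sup\{s\in\mathbb R:\|f\|_{H^s}<\infty\}$.

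For estimation, fix $0\le s<s'$ and $a,\beta,B>0$. Let $\mathcal P$ be the class of densities satisfying

$$\|p\|_{H^{s'}}\le B,\qquad p(x)\le Be^{-a|x|^\beta}. \tag{1}$$

Let $p_0$ be the density proportional to $e^{-a\langle x\rangle^\beta}$. It is a Schwartz function, and it is Gaussian when $\beta=2$. We take $B$ large enough that $2p_0$ satisfies (1). Constants $c,C>0$ depend only on fixed parameters and may change between lines.

### 2.1 Rescaling schemes

We treat two schemes together, each with an exponent $d$.

- **Common rescaling:** the admissible scales are $\lambda=(t,\dots,t)$ with $t>0$, and $d:=D$.
- **Coordinatewise rescaling:** every $\lambda\in(0,\infty)^D$ is admissible, and $d:=1$.

When $D=1$ the schemes coincide, and we count this case as coordinatewise. Put $k:=\max\{d-1,1\}$. Let $\Lambda$ be the set of admissible scales in $[1,2]^D$, and let $\nu$ be its uniform distribution. We write $\lambda\ge1$ if every coordinate of $\lambda$ is at least $1$.

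One wrapped density does not determine $p$, so for estimation we give each observation its own scale. We observe

$$O_i=(\lambda_i,\ \lambda_iX_i \bmod 2\pi),\qquad O_i'=(\lambda_i',\ \lambda_i'Y_i \bmod 2\pi),\qquad i\le n,$$

where $X_i\sim p$, $Y_i\sim q$ and $\lambda_i,\lambda'_i\sim\nu$ are all independent. Our lower bound, and the results of Sections 6 and 8, also cover a single scale shared by all the data.

## 3 Related work

Rates for integrated squared density derivatives go back to Bickel and Ritov [2] and Birgé and Massart [3]. Fourier series estimators of inner products are analyzed in [14, 15]. None of these works recovers quantities on $\mathbb R^D$ from wrapped data. Random frequencies are used for two-sample testing in [6], which motivated the suggestion in [14].

The closest results come from harmonic analysis, and are summarized below.

| Frequencies used | Type of result | References |
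|---|---|---|
| A set occupying a fixed fraction of every cube of a given size | Stability constant $e^{CL}$ for support radius $L$ | Kovrijkine [10] |
| A randomly dilated lattice, also rotated when $D\ge2$ | Uncertainty principles | Nazarov [13], Jaming [7] |
| All rotations of $\mathbb Z^D$ | Comparison of $L^2$ norms in high dimensions | Kovrijkine [11] |
| Finitely many lattices | Support size of functions with constant periodizations | [8, 9] |

For coordinatewise rescaling, our stability bound is essentially a consequence of [10]. For common rescaling with $D\ge2$, the observed frequencies lie on countably many lines through the origin. This set has measure zero and has gaps of fixed width, so the results above do not give a stability bound. The dependence on dimension comes from this geometry.

We borrow several ideas. Local polynomial approximation is standard in this area. Step 2 of Lemma 9 is the argument behind Yomdin's Remez inequality for discrete sets [17]. The treatment of resonances resembles estimates for the periodic Lorentz gas [4]. Lemma 10 adapts the functions in tomography that are invisible from finitely many directions [12].

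## 4 Motivation and construction of our estimator

A rough count suggests the answer. If $f$ is supported in $[-L,L]^D$, then on a ball of radius $r$ its transform behaves like a polynomial of degree $Lr$. Common rescaling observes about $r^D$ lines in that ball, while homogeneous polynomials of that degree have about $(Lr)^{D-1}$ coefficients. Such a polynomial can therefore vanish on all these lines until $r\approx L^{D-1}$, when its degree is $L^D$. The following theorem, proved in Appendix A, confirms this exponent.

**Theorem 1 (Stability bound).** *For each $\delta\in(0,1)$ there is $C=C(D,\delta)$ such that, for all $L\ge1$ and all $f\in L^2$ supported in $[-L,L]^D$,*

$$\nu\big\{\lambda:\ \|f_\lambda\|_2\ge e^{-CL^d}\|f\|_2\big\}\ge1-\delta .$$

*Conversely, for all large $L$ there is a nonzero smooth real $f$, supported in $[-L,L]^D$ and with integral zero, such that $\|f_\lambda\|_2\le e^{-cL^d}\|f\|_2$ for every admissible $\lambda\ge1$.*

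Give $\Omega=\Lambda\times\mathbb T^D$ the measure $\nu\otimes dy$, and set $Wf(\lambda,y)=f_\lambda(y)$. Then $O_i$ has density $Wp$. The restriction $T$ of $W$ to $L^2([-L,L]^D)$ is a bounded operator into $L^2(\Omega)$. By Theorem 1 with $\delta=1/2$, it has a left inverse

$$U=(T^*T)^{-1}T^*,\qquad \|U\|\le\kappa:=e^{CL^d}.$$

We replace the Fourier basis by the features $\psi_\xi=U^*\big(e^{-i\xi\cdot x}1_{[-L,L]^D}\big)$, choosing a jointly measurable version. They satisfy $\int_\Omega\psi_\xi v=\widetilde{Uv}(\xi)$ for all $v\in L^2(\Omega)$. Put $\hat p(\xi)=\frac1n\sum_i\psi_\xi(O_i)$ and $\hat q(\xi)=\frac1n\sum_i\psi_\xi(O_i')$. For a cutoff $Z\ge1$, **our estimator** of $\langle p,q\rangle_{H^s}$ is

$$\hat S_n=(2\pi)^{-D}\int_{|\xi|\le Z}\langle\xi\rangle^{2s}\,\hat p(\xi)\overline{\hat q(\xi)}\,d\xi .$$

As in [14], we estimate squared norms by splitting the sample, and squared distances by expanding the square.

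## 5 Finite sample bounds

Let $p,q\in\mathcal P$ and $\varepsilon:=\kappa e^{-aL^\beta/2}$. The wrappings of $e^{-a|x|^\beta/2}$ are bounded uniformly over $\Lambda$. Hence $Wp\le C$, and the part $p_{\rm out}$ of $p$ outside $[-L,L]^D$ satisfies $Wp_{\rm out}\le Ce^{-aL^\beta/2}$. Setting $p^*=UWp$, we get

$$\|p^*-p\|_2=\|UWp_{\rm out}-p_{\rm out}\|_2\le C\varepsilon . \tag{2}$$

The same holds for $q^*=UWq$.

Let $\mathcal A$ be the Fourier multiplier with symbol $\langle\xi\rangle^{2s}1_{\{|\xi|\le Z\}}$, which has norm at most $CZ^{2s}$. Independence of the two samples gives $\mathbb E\hat S_n=\langle\mathcal Ap^*,q^*\rangle_{L^2}$. By Cauchy–Schwarz, $\langle\mathcal Ap,q\rangle_{L^2}$ is within $B^2Z^{2(s-s')}$ of $\langle p,q\rangle_{H^s}$. Together with (2), this proves the following.

**Theorem 2 (Bias bound).** *If $Z^{2s}\varepsilon\le1$, then*

$$\big|\mathbb E\hat S_n-\langle p,q\rangle_{H^s}\big|\le B^2Z^{2(s-s')}+CZ^{2s}\varepsilon .$$

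Increasing $L$ reduces the mass left outside the box, but makes unwrapping less stable. The next bound, proved in Appendix B, quantifies the cost.

**Theorem 3 (Variance bound).** *If $Z^{2s}\varepsilon\le1$, then*

$$\operatorname{Var}\hat S_n\le C\kappa^4\Big(\frac{L^DZ^{4s+D}}{n^2}+\frac{1+Z^{4s-2s'}}n\Big).$$

Take $L=(6a^{-1}\log n)^{1/\beta}$ and $Z=n^{2/(4s'+D)}$. If $\beta>d$, then $\kappa=n^{o(1)}$ and $\varepsilon=n^{-3+o(1)}$, while $Z^{2s}\le n$. Both $Z^{4s+D}/n^2$ and $Z^{4s-2s'}/n$ are at most $Z^{4(s-s')}$. Adding squared bias and variance gives the following.

**Corollary 4 (Mean squared error bound).** *If $\beta>d$, then for all large $n$,*

$$\sup_{p,q\in\mathcal P}\mathbb E\big|\hat S_n-\langle p,q\rangle_{H^s}\big|^2\le e^{C(\log n)^{d/\beta}}\,n^{-\rho}=n^{-\rho+o(1)} .$$

*The same bound holds for the estimators of $\|p\|_{H^s}^2$ and $\|p-q\|_{H^s}^2$.*

Below the threshold, no amount of smoothness restores a polynomial rate.

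**Theorem 5 (Lower bound).** *If $\beta<d$, then for all large $n$, every estimator of any of these three quantities has worst-case mean squared error over $\mathcal P$ at least*

$$\exp\big(-C(\log n)^{\beta/d}\big).$$

*This holds for every rule that chooses admissible scales $\lambda\ge1$ from earlier observations and external randomness.*

The proof is in Appendix B.

## 6 Preservation of smoothness

Applied to data rescaled by a single $\lambda$, a Fourier series estimator targets the norms of $p_\lambda$. We next ask whether $p_\lambda$ has the same order of smoothness as $p$. Only high frequencies matter here. Far from the origin the observed lines are locally almost parallel, which removes one dimension from the count in Section 4.

**Theorem 6 (Almost sure preservation).** *If a density $p$ satisfies $\int e^{a|x|^k}p(x)\,dx<\infty$ for every $a>0$, then $\sigma(p_\lambda)=\sigma(p)$ for almost every admissible $\lambda$.*

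**Theorem 7 (Hidden roughness).** *Let $D\ge2$, $a>0$ and $0<\beta\le k$. There is a continuous density $p$ with $|p-p_0|\le p_0/2$ such that:*

1. *if $\beta=k$, then $\sigma(p)<\infty$ and $\sigma(p_\lambda)\ge\sigma(p)+1$ for every admissible $\lambda\ge1$;*
2. *if $\beta<k$, then $\sigma(p)=0$ and $p_\lambda\in C^\infty(\mathbb T^D)$ for every admissible $\lambda$.*

Both theorems are proved in Appendix C. The roughness in Theorem 7 is already present on a bounded set, so it does not come merely from oscillation at infinity.

## 7 Parameter selection and choice of rescaling

**Choice of parameters.** The box size $L$ depends on the tail bound, and the cutoff $Z$ is the one used in [14]. The features require inverting $T^*T$, and we make no claim about running time.

**Choice of scheme.** For Gaussian tails ($\beta=2$), our results read as follows.

| Scheme | Estimation rate | Order of smoothness |
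|---|---|---|
| Common, $D=2$ | critical case, not settled here | preserved almost surely |
| Common, $D=3$ | no polynomial rate | can increase at every $\lambda\ge1$ |
| Common, $D\ge4$ | no polynomial rate | can jump from $0$ to $\infty$ at every scale |
| Coordinatewise, any $D$ | $n^{-\rho+o(1)}$ | preserved almost surely |

Multivariate data should therefore receive an independent scale in each coordinate.

## 8 Connections to two-sample testing

A test run at one random scale compares $p_\lambda$ with $q_\lambda$. The next result determines how much of the separation between $p$ and $q$ survives.

**Corollary 8 (Separation after wrapping).** *Fix $\delta\in(0,1)$ and $\beta>d$. If $p,q\in\mathcal P$ and $\Delta=\|p-q\|_2>0$ is small enough, then with probability at least $1-\delta$ over $\lambda\sim\nu$,*

$$\|p_\lambda-q_\lambda\|_2\ge\Delta\exp\big(-C(\log\tfrac1\Delta)^{d/\beta}\big).$$

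*For every $\beta>0$, there are pairs in $\mathcal P$ with $\Delta\to0$ that satisfy the reverse inequality, with $c$ in place of $C$, at every admissible $\lambda\ge1$.*

**Proof.** Take $L=(6a^{-1}\log\frac1\Delta)^{1/\beta}$. The part of $p-q$ outside $[-L,L]^D$ has norm $O(\Delta^3)$, both before and after wrapping. Apply Theorem 1 to the remaining part, noting that $e^{-CL^d}=\Delta^{o(1)}$.

For the converse, use the pair $p_+,p_0$ from the proof of Theorem 5. It has $\log\frac1\Delta\asymp L^\beta$, and (7) below gives the claim. ∎

When $\beta<d$, any test that sees only data wrapped at admissible scales $\lambda\ge1$ therefore needs more than polynomially many samples in $1/\Delta$.

## 9 Conclusions and future work

Random rescaling compensates for wrapping only under a tail condition. In dimension $D\ge2$ with a common scale, the critical tail exponent is $D$ for estimation and $D-1$ for the order of smoothness. With coordinatewise scales, both are $1$.

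We have not determined the estimation rate at $\beta=d$. For $\beta<d$, we have ruled out polynomial rates, but we do not claim that Theorem 5 gives the exact rate.

## A Proof of Stability Bound

We use two published facts about a nonzero real polynomial $G$ on $\mathbb R^D$ of degree at most $\ell$, where $\ell\ge1$.

**(R)** (Brudnyi and Ganzburg [5].) If $Q$ is a cube and $V\subseteq Q$ has positive measure, then $\sup_Q|G|\le(4D|Q|/|V|)^\ell\sup_V|G|$.

**(T)** (Wongkew [16]; see also [1, Theorem 1.1].) In a ball of radius $r$, the points within distance $u$ of $\{G=0\}$ have volume at most $C_D\,\ell\,u\,r^{D-1}$.

### A.1 A polynomial inequality

All cubes are half-open and parallel to the axes. For measurable $E\subseteq\Lambda$, define

$$\mu_E(V)=\int_E\#\{z\in\mathbb Z^D:\lambda z\in V\}\,d\nu(\lambda).$$

**Lemma 9.** *There are an even integer $r_0=r_0(D)$ and constants $c_0,C_0>0$, depending only on $D$ and $\delta$, with the following property. Let $\nu(E)\ge\delta$, let $M\ge2$ be an integer, and let $Q$ be a cube of side $r$, where either*

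*(i) $r=r_0M^{d-1}$, or*

*(ii) $r=r_0M^{k-1}$ and $\operatorname{dist}(Q,0)\ge r_0M^Dr$.*

*If $1\le N\le c_0Mr$, then every complex polynomial $P$ of degree at most $N$ satisfies*

$$\int_Q|P|^2\,d\xi\le e^{C_0N}\int_Q|P|^2\,d\mu_E .$$

**Proof.** *Step 1.* By discarding some lattice points $z$, we construct a measure $\mu\le\mu_E$ such that

$$\mu(I)\le C|I|\ \text{ for every cube $I$ of side }\tfrac1{2M},\qquad\quad \mu(Q)\ge c\,\delta|Q|, \tag{3}$$

where $c$ and $C$ depend only on $D$.

For coordinatewise rescaling, keep those $z$ with no zero coordinate. The resulting measure has density at most

$$\prod_{i=1}^D\ \sum_{j\ge1:\ |\xi_i|/2\le j\le|\xi_i|}\frac1j\ \le\ 2^D .$$

If $r_0\ge8$, each side of $Q/\lambda$ contains at least $r/4$ nonzero integers. This gives (3).

For common rescaling, where $D\ge2$, call $z$ *resonant* if $m\cdot z=0$ for some $m\in\mathbb Z^D$ with $0<|m|_\infty\le M$. Keep the nonresonant $z$.

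**To bound $\mu(I)$,** we may assume that $I$ contains a point $tz$ with $t\in[1,2]$ and $z$ nonresonant. Suppose also that $t'z'\in I$, with $t'\in[1,2]$, and put $u=t/t'\in[\frac12,2]$. Then $|uz-z'|_\infty\le1/(2M)$. In particular, $t'$ determines $z'$.

The Fejér kernel

$$\Phi(y)=\prod_{i=1}^D\sum_{|m_i|<M}\Big(1-\frac{|m_i|}M\Big)e^{2\pi\mathrm i\, m_iy_i}$$

is nonnegative, and is at least $(4M/\pi^2)^D$ within sup-distance $1/(2M)$ of $\mathbb Z^D$. Since $z$ is nonresonant, only the constant term contributes to $\int_0^2\Phi(uz)\,du$, which therefore equals $2$. As $|dt'/du|\le4$, we obtain $\mu(I)\le8(4M/\pi^2)^{-D}=C|I|$.

**To bound $\mu(Q)$,** fix $t\in[1,2]$. The cube $Q/t$ contains a discrete cube $\mathcal B$ of $b^D$ lattice points, where $b=r/2$. It suffices to show that at most half of them are resonant.

Let $\mathcal M$ be the set of primitive vectors $m$ (those with coprime entries) that satisfy $|m|_\infty\le M$ and are orthogonal to some point of $\mathcal B$. If $b\ge M$, each $m\in\mathcal M$ satisfies

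$$\#\{z\in\mathcal B:m\cdot z=0\}\le(2b)^{D-1}/|m|_\infty . \tag{4}$$

To see this, suppose $|m_D|=|m|_\infty=j$. A solution is determined by its first $D-1$ coordinates, which satisfy $\sum_{i<D}m_iz_i\equiv0 \pmod j$. By primitivity, this congruence has exactly $j^{D-2}$ solutions in each block of side $j$. At most $(2b/j)^{D-1}$ blocks are needed, which proves (4).

In case (i), we have $b\ge M$ and $\sum_{m\in\mathcal M}|m|_\infty^{-1}\le CM^{D-1}$. The resonant fraction is thus at most $CM^{D-1}/b\le C/r_0$.

In case (ii), $\mathcal M$ lies in a proper subspace. Indeed, $|m\cdot z|\le DMb$ for all $m\in\mathcal M$ and all $z\in\mathcal B$. If $\mathcal M$ contained $D$ independent vectors, their determinant would be a nonzero integer, and Cramer's rule would give $|z|_\infty\le D\cdot D!\,M^Db$. For large $r_0$, this contradicts the assumed distance from $Q$ to the origin.

If $D=2$, the resonant points of $\mathcal B$ therefore lie on one line, and their fraction is at most $1/b=2/r_0$. If $D\ge3$, then $b\ge M$, and a proper subspace contains at most $(2j+1)^{D-1}$ integer vectors with $|m|_\infty\le j$. Summing over dyadic ranges gives $\sum_{m\in\mathcal M}|m|_\infty^{-1}\le CM^{D-2}$. By (4), the resonant fraction is again at most $C/r_0$.

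Taking $r_0$ large proves (3).

*Step 2.* Normalize $\sup_Q|P|=1$. For $\eta\in(0,1)$, put

$$\tau=\Big(\frac{\eta}{4D}\Big)^{2N},\qquad V=\{\xi\in Q:|P(\xi)|^2\le\tau\}.$$

Applying (R) to $|P|^2$ gives $|V|\le\eta|Q|$.

Partition $Q$ into cubes of side $1/(2M)$. Any such cube that meets $V$ either lies in $V$ or meets the zero set of the nonzero real polynomial $|P|^2-\tau$. By (T), cubes of the second kind have total volume at most $CN|Q|/(Mr)$. Hence (3) gives

$$\mu(V)\le C(\eta+c_0)|Q|\le\tfrac12\mu(Q)$$

when $\eta$ and $c_0$ are small in terms of $D$ and $\delta$. Thus $\int_Q|P|^2d\mu_E\ge c\delta\tau|Q|/2$. Since $\int_Q|P|^2\le|Q|$, the lemma follows. ∎

Note that $\mu_E(Q)\le r^D$. So if $F$ is continuous and $e_Q=\sup_Q|F-P|$, the lemma gives

$$\int_Q|F|^2\le6e^{C_0N}\Big(\int_Q|F|^2d\mu_E+r^De_Q^2\Big). \tag{5}$$

### A.2 The first part of Theorem 1

Assume $f\ne0$. For a large constant $K$, take

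$$M=\lceil KL\rceil,\qquad r=r_0M^{d-1},\qquad N=\lfloor c_0Mr\rfloor .$$

Then $Lr/N\le C/K$, with $C$ independent of $K$. Tile $\mathbb R^D$ by the cubes $Q=\xi_Q+[0,r)^D$ with $\xi_Q\in r\mathbb Z^D$. On each cube, approximate $F=\tilde f$ by its Taylor polynomial of degree $N-1$ at $\xi_Q$.

For $g$ supported in $[-L,L]^D$, Parseval's identity and Cauchy–Schwarz, applied to the periodization of $g$, give $\sum_{z\in\mathbb Z^D}|\tilde g(z)|^2\le CL^D\|g\|_2^2$. We use this with $g=x^\gamma f$ for each multi-index $\gamma$. By Minkowski's inequality,

$$\Big(\sum_Qe_Q^2\Big)^{1/2}\le CL^{D/2}\|f\|_2\sum_{j\ge N}\frac{(DLr)^j}{j!}\le CL^{D/2}\Big(\frac{eDLr}N\Big)^N\|f\|_2 .$$

Now sum (5) over $Q$. The error terms total at most $Ce^{C_0N}N^D(C/K)^{2N}\|f\|_2^2$. For large $K$, this is less than half of $\int|\tilde f|^2$. Hence every $E$ with $\nu(E)\ge\delta$ satisfies

$$\|f\|_2^2\le12e^{C_0N}\int_E\|f_\lambda\|_2^2\,d\nu(\lambda).$$

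The set of $\lambda$ with $12e^{C_0N}\|f_\lambda\|_2^2<\|f\|_2^2$ must therefore have measure less than $\delta$. With $K$ fixed we have $N\le CL^d$, which finishes the proof. ∎

### A.3 The second part of Theorem 1

**Lemma 10.** *For each integer $\ell\ge1$ there is $c_1>0$ with the following property. For all large $L$ there is a real $g_L\in C^\infty(\mathbb R^\ell)$, supported in $\{|x|\le L\}$, with $\int g_L=0$ and $\sup|\tilde g_L|=1$. For each fixed integer $A\ge0$ and all $L\ge L_0(A)$, it satisfies*

$$\|g_L\|_{C^A}\le L^{C_A},\qquad\sup_{t\ge1}\sum_{z\in\mathbb Z^\ell}\langle z\rangle^A|\tilde g_L(tz)|\le e^{-c_1L^\ell}. \tag{6}$$

**Proof.** Let $\varphi$ be the Fourier transform of a smooth even probability density supported in the unit ball. Then $\varphi$ is real and even, $\varphi\ge1/2$ on the unit ball, and $|\varphi(u)|\le C_1/|u|$. Set

$$N=2\lfloor c_1L^\ell\rfloor,\qquad\omega=2N/L,\qquad r=4eC_1^2\omega .$$

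The number of nonzero lattice points with $|z|\le r$ is at most $(3r)^\ell\le Cc_1N^{\ell-1}$. The real homogeneous polynomials of degree $N$ form a space of dimension at least $N^{\ell-1}/(\ell-1)!$. For small $c_1$, some nonzero polynomial $P$ in this space therefore vanishes at all these points. Normalize $\max_{|u|=1}|P(u)|=1$, and put

$$F(\xi)=P(\xi/\omega)\,\varphi(\xi/\omega)^{2N}.$$

The function $F$ is real and even. Its inverse transform is a differential operator applied to a $2N$-fold convolution, so it is smooth, real and supported in the ball of radius $2N/\omega=L$.

We have $\sup|F|\ge4^{-N}$ and $|F(\xi)|\le(C_1^2\omega/|\xi|)^N$. Defining $\tilde g_L=F/\sup|F|$, we get

$$|\tilde g_L(\xi)|\le\min\big\{1,\ e^{-N}(r/|\xi|)^N\big\}.$$

Since $r\le CL^{\ell-1}$, Fourier inversion gives the derivative bound once $N\ge A+\ell+1$.

By homogeneity, $\tilde g_L(tz)=0$ for all $t$ and all lattice points with $|z|\le r$, including $z=0$. For $t\ge1$, the sum in (6) is therefore at most

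$$e^{-N}\sum_{|z|>r}\langle z\rangle^A(r/|z|)^{A+\ell+1}\le C_A\,r^{A+\ell+1}e^{-N}.$$

This is at most $e^{-c_1L^\ell}$ for large $L$. ∎

Fix $h\in C_c^\infty(\mathbb R)$ with $0\le h\le1$ and $h=1$ on $[-2\pi,2\pi]$. Take $\ell=d$ and define

$$G_L(x)=g_L(x_1,\dots,x_d)\prod_{i>d}h(x_i).$$

Since $\|g_L\|_1\ge1$, Cauchy–Schwarz gives the first bound below. Summing the Fourier series with (6) gives the second, for every admissible $\lambda\ge1$:

$$\|G_L\|_2\ge(2L)^{-d/2},\qquad\|(G_L)_\lambda\|_\infty\le Ce^{-c_1L^d}. \tag{7}$$

This proves the second part of Theorem 1. ∎

## B Proofs of Variance Bound and Lower Bound

**Proof of Theorem 3.** Let $\mathcal A_L$ be the compression of $\mathcal A$ to $L^2([-L,L]^D)$. By Plancherel's theorem, its squared Hilbert–Schmidt norm is at most $CL^DZ^{4s+D}$. We can write

$$\hat S_n=n^{-2}\sum_{i,j}\Psi(O_i,O_j'),$$

where $\Psi$ is the real symmetric kernel of $U^*\mathcal A_LU$. The conditional means of $\Psi(O_1,O_1')$ given $O_1$ and given $O_1'$ are $(U^*\mathcal A_Lq^*)(O_1)$ and $(U^*\mathcal A_Lp^*)(O_1')$.

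Terms that share no observation are independent. Since $Wp,Wq\le C$, it follows that

$$\operatorname{Var}\hat S_n\le\frac C{n^2}\|U^*\mathcal A_LU\|_{\rm HS}^2+\frac Cn\Big(\|U^*\mathcal A_Lp^*\|_2^2+\|U^*\mathcal A_Lq^*\|_2^2\Big).$$

By (1) and (2),

$$\|\mathcal A_Lp^*\|_2\le\|\mathcal Ap\|_2+CZ^{2s}\varepsilon\le C(1+Z^{2s-s'}),$$

and likewise for $q^*$. The bound $\|U\|\le\kappa$ finishes the proof. ∎

**Proof of Theorem 5.** Put $f=e^{-2aL^\beta}G_L$ and $p_\pm=p_0\pm f$. On the support of $f$ we have $p_0\ge ce^{-a(L+C)^\beta}$. By (6), for large $L$ we have $|f|\le p_0$ and $\|f\|_{H^{s'}}\le B/2$. Since $\int f=0$, both $p_\pm$ belong to $\mathcal P$. This part of the argument holds for every $\beta>0$.

Take $L=(2c_1^{-1}\log n)^{1/d}$. By (7), at every admissible $\lambda\ge1$ the wrapped laws of $p_\pm$ and $p_0$ are within total variation $O(n^{-2})$. Couple the observations one at a time, using the same scales as long as the histories agree. The law of all the data then changes by $O(1/n)$ in total variation when either or both of $p,q$ are changed from $p_0$ to $p_\pm$.

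The squared distance is $0$ at $(p_0,p_0)$ and $\|f\|_{H^s}^2$ at $(p_+,p_0)$. Moreover,

$$\|p_+\|_{H^s}^2+\|p_-\|_{H^s}^2-2\|p_0\|_{H^s}^2=2\|f\|_{H^s}^2 .$$

So, for one choice of sign, the squared norm changes by at least $\|f\|_{H^s}^2$. Taking $q=p$ gives the same change in the inner product. In each case, Le Cam's two-point bound gives risk at least

$$c\|f\|_2^4\ge ce^{-8aL^\beta}L^{-2d}\ge\exp\big(-C(\log n)^{\beta/d}\big).\qquad∎$$

## C Proofs of Smoothness Results

**Proof of Theorem 6.** A fixed rescaling of $X\sim p$ changes neither the hypothesis nor $\sigma(p)$. Countably many rescalings of $\Lambda$ cover all admissible scales, so it suffices to consider $\lambda\in\Lambda$. Write $S_R=\{\xi:R\le|\xi|<2R\}$.

**To show $\sigma(p_\lambda)\ge\sigma(p)$,** fix $s<\sigma(p)$ and $\eta>0$, and let $L=R^\eta$. Choose $\chi\in C_c^\infty(\mathbb R^D)$ equal to $1$ near the origin. The transform of $p(x)\chi(x/L)$ is $\tilde p*w_L$, where $w_L(\xi)=(2\pi)^{-D}L^D\tilde\chi(L\xi)$.

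All moments of $p$ are finite, so this transform differs uniformly from $\tilde p$ by $O(R^{-A})$ for every $A$. The integral of $|w_L|$ outside the unit ball is also $O(R^{-A})$. Since $|\tilde p|\le1$, Cauchy–Schwarz gives

$$|\tilde p(\xi)|^2\le CL^D\int_{|\xi'-\xi|\le1}|\tilde p(\xi')|^2d\xi'+O(R^{-A}).$$

The unit balls around the points $\lambda z$ have bounded overlap. Hence $\sum_{\lambda z\in S_R}|\tilde p(\lambda z)|^2=O(R^{\eta D-2s})$. Summing over dyadic $R$ shows that $\sigma(p_\lambda)\ge s-\eta D/2$. Now let $\eta\downarrow0$ and $s\uparrow\sigma(p)$.

**To show $\sigma(p_\lambda)\le\sigma(p)$ almost everywhere,** suppose $\|p_\lambda\|_{H^s}$ is finite on a set of positive measure. It is then bounded on a set $E$ with $\delta=\nu(E)>0$, so

$$\int\langle\xi\rangle^{2s}|\tilde p|^2\,d\mu_E<\infty .$$

Fix $\eta>0$. For large $R$, take

$$M=\lceil(\eta\log R)^{1/k}\rceil,\qquad r=r_0M^{k-1},\qquad N=\lfloor c_0Mr\rfloor .$$

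Then $N\asymp\eta\log R$, with constants depending only on $D$ and $\delta$. Tile space by cubes of side $r$. Those that meet $S_R$ satisfy condition (ii) of Lemma 9 and lie in $\{R/2\le|\xi|\le4R\}$.

Let $L=\theta M$ for a small constant $\theta>0$. On each such cube, approximate $\tilde p$ by the Taylor polynomial of degree $N-1$, at a corner, of the transform of $p1_{[-L,L]^D}$. The error satisfies

$$e_Q\le\mathbb P(|X|>\theta M)+\frac{(DLr)^N}{N!}\le\mathbb P(|X|>\theta M)+(C\theta)^N .$$

Given $A$, choose $\theta$ so that the last term is at most $R^{-A}$. By Markov's inequality, the first term is $O(R^{-a\theta^k\eta})$ for every $a$. Hence $e_Q=O(R^{-A})$.

Summing (5) over these cubes, with $A$ large, gives $\int_{S_R}|\tilde p|^2=O(R^{C\eta-2s})$, where $C$ does not depend on $\eta$. Thus $\sigma(p)\ge s$.

Consequently, for each rational $s>\sigma(p)$, the norm $\|p_\lambda\|_{H^s}$ is infinite almost everywhere. Taking a countable union of null sets completes the proof. ∎

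**Proof of Theorem 7.** Use Lemma 10 with $\ell=k\le D-1$, and write $x'=(x_1,\dots,x_k)$. Set $\gamma=1$ if $\beta=k$. Otherwise choose $\gamma\in(\beta/k,1)$. For large integers $j$, put

$$L=j^\gamma,\qquad\theta_j=j^{\gamma-1},\qquad u_j(x')=g_L(\theta_jx'+x_L),$$

where $x_L$ maximizes $|g_L|$.

The function $u_j$ has integral zero, is supported in $\{|x'|\le2j\}$, and is bounded by $j^C$. Since $|u_j(0)|\ge(2L)^{-k}$, the gradient bound in (6) also gives

$$\int_{|x'|\le1}u_j^2\ge j^{-C}. \tag{8}$$

Let $b=3^\beta a$. For distinct positive integers $R_j$ chosen below, define

$$f_j(x)=e^{-bj^\beta}u_j(x')\cos(R_jx_D)\prod_{i>k}h(x_i),\qquad p=p_0+\sum_{j\ge j_0}f_j .$$

On the support of $f_j$ we have $p_0\ge ce^{-a(2j+C)^\beta}$. For large $j_0$, the series therefore converges uniformly, with $\sum_j|f_j|\le p_0/2$. Each $f_j$ has integral zero, so $p$ is a continuous density.

**Roughness of $p$.** Suppose $p$ is locally in $H^s$ for some $s>0$. Where $|x_i|\le2\pi$ for all $i>k$, the function $p-p_0$ equals $\sum_je^{-bj^\beta}u_j(x')\cos(R_jx_D)$. This series is $2\pi$-periodic in $x_D$.

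For periodic $v$ we have the standard bound $\|v\|_{H^s(\mathbb T)}\le C\|hv\|_{H^s(\mathbb R)}$. Apply it in the variable $x_D$, and integrate its square over a bounded set of the other variables. By Parseval's identity and (8),

$$\sum_jj^{-C}e^{-2bj^\beta}R_j^{2s}<\infty . \tag{9}$$

**Smoothness of $p_\lambda$.** Fix $s\ge0$ and an admissible $\lambda$. In either scheme, the first $k$ coordinates of $\lambda$ equal a common value $t$. We have $|\tilde u_j(\xi')|=\theta_j^{-k}|\tilde g_L(\xi'/\theta_j)|$. Since $\tilde h$ is a Schwartz function,

$$\sum_{m\in\mathbb Z}\langle m\rangle^s|\tilde h(\lambda_Dm\pm R_j)|\le C_{\lambda,s}R_j^s .$$

Hence, for large $j$ with $\theta_j\le t$, (6) gives

$$\|(f_j)_\lambda\|_{H^s}\le C_{\lambda,s}\,j^CR_j^s\exp\big(-bj^\beta-c_1j^{\gamma k}\big). \tag{10}$$

The wrappings of $p_0$ and of each individual $f_j$ are smooth, so only large $j$ matter.

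If $\beta=k$, take $R_j=\lceil e^{c_1j^k}\rceil$. Then (9) fails for $s>b/c_1$. For $\lambda\ge1$, the bounds (10) are summable whenever $s<b/c_1+1$. This proves part 1.

If $\beta<k$, take $R_j=\lceil e^{j^\alpha}\rceil$ with $\beta<\alpha<\gamma k$. These integers are distinct for large $j$. Now (9) fails for every $s>0$, and $p\in L^2$, so $\sigma(p)=0$. Since $\theta_j\to0$, the bound (10) eventually applies at every admissible $\lambda$, and it is summable for every $s$. This proves part 2. ∎
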